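# The Price of Slow Mixing in Learning Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much temporal dependence costs when a linear predictor is learned from one stationary trajectory of a Gaussian autoregressive model. For order $k\ge2$, sample size $n$ and relaxation time at most $\tau$, the minimax excess generalization loss is of order
$$\frac1n\Big(1+\frac\tau n\Big)^{1-1/\lfloor k/2\rfloor}.$$
This has two consequences. First, dependence is free up to order three, whereas from order four on no learning rule, and hence no PAC-Bayesian posterior, has bounded loss over all stable models. Second, at every order, $o(\sqrt\tau)$ samples suffice for the excess loss to vanish. Least squares needs at least a constant multiple of $\sqrt\tau$.

## 1 Introduction

A predictor fitted to a time series should remain accurate in the steady state of the process. This is a demanding requirement when the series is shorter than its mixing time, since the sample then visits only a small part of the stationary distribution.

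Shalaeva et al. [12] extended the PAC-Bayesian analysis of linear regression of Germain et al. [7] to dependent Gaussian data, with ARX models as the main example. Their bound converges for independent observations. For dependent ones it retains a residual term, which they interpret as a measure of dependence. Later bounds converge for each fixed system, but their constants diverge as the system approaches instability [11].

We ask how much of this deterioration is real. What is the smallest generalization loss that any posterior can guarantee, as a function of the relaxation time?

We answer the question for autoregressive models of every fixed order, with no logarithmic gap. First, we construct a learning rule that attains the rate in the abstract (Section 3). Second, we show that no rule does better and that least squares does worse (Section 4). The answer depends on the order through $\lfloor k/2\rfloor$ because a stationary Gaussian series is reversible, so every model can be tested in both directions of time.

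The closest minimax result that we know is that of Tu et al. [14], who study regression on linear systems evaluated beyond the training horizon. They require diagonalizable dynamics and full-rank process noise. An autoregression of order $k\ge2$ has rank-one noise, and its roots may coalesce. Our exponents come from these two features.

## 2 Learning from a Stationary Trajectory

For a polynomial $p=\sum_jp_jz^j$ and a sequence $y$, write $p[y]_t=\sum_jp_jy_{t+j}$. If $\deg p\le k$, put $p^*(z)=z^kp(1/z)$. Polynomials are real unless stated otherwise. Let $\sigma$ be normalized arc length on the unit circle $\mathbb T$.

**Assumption 1.** The polynomial $A$ is monic of degree $k$, and its roots $w_1,\dots,w_k$ lie in the open unit disc. The process $y$ is the stationary solution of $A[y]_t=e_t$, where the $e_t$ are i.i.d. $\mathcal N(0,1)$.

Thus $e_t$ is independent of $(y_s)_{s<t+k}$, and the law of $y$ is invariant under time reversal. Let $\mathcal A_\tau$ be the set of models with $\max_j|w_j|\le1-1/\tau$, and let $\mathcal A_\infty$ be the set of all stable models.

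**Losses.** The training sample is $y_0,\dots,y_{n+k-1}$. A linear predictor of $y_{t+k}$ from $(y_t,\dots,y_{t+k-1})$ is identified with the monic polynomial $B$ of degree $k$ for which $B[y]_t$ is the prediction error. Define
$$\|p\|_A^2=\mathbf E\,p[y]_t^2=\int\Big|\frac pA\Big|^2d\sigma,\qquad \|p\|_n^2=\frac1n\sum_{t=0}^{n-1}p[y]_t^2,\qquad \|p\|_{n,N}^2=\frac1N\sum_{t=n}^{n+N-1}p[y]_t^2 .$$
The empirical loss of $B$ is $\|B\|_n^2$. Its generalization loss, defined as in [12], is
$$\mathcal L(B)=\|B\|_A^2=1+\|B-A\|_A^2 .$$
The third norm involves unobserved data and is used only in proofs. For $\deg\Delta<k$, we write $X\Delta=(\Delta[y]_t)_{0\le t<n}$, so $X$ is the design matrix. We also write $e=(e_t)_{0\le t<n}$.

Let $\mathcal R_\delta(k,n,\tau)$ be the infimum of all $R$ for which some learning rule $\hat A$, possibly randomized, satisfies
$$\sup_{A\in\mathcal A_\tau}\mathbf P\big(\mathcal L(\hat A)-1>R\big)\le\delta .$$
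By convexity, the average loss of a posterior is at least the loss of its mean. Lower bounds on $\mathcal R_\delta$ therefore apply to every posterior, whatever its prior and temperature.

**Notation ($\lesssim$).** We write $U\lesssim V$ if for every $\gamma>0$ there is a constant $C$ with $\mathbf P(|U|>CV)\le\gamma$. The constant may depend on $k,\delta,\gamma$, but not on $A,n,N,\tau$. A bounded number of such relations may be added, multiplied or chained.

**Three standard facts.**

(F1) Let $W$ be a random linear map on a space of dimension at most $k$. If $\mathbf E|W\Delta|^2\le G(\Delta)$ for a deterministic quadratic form $G$, then $|W\Delta|^2\lesssim G(\Delta)$ simultaneously for all $\Delta$. This is Markov's inequality applied to a $G$-orthogonal basis.

(F2) A nonzero polynomial $f$ of degree at most $d$ in jointly Gaussian variables satisfies $\mathbf P(|f|\le\epsilon\,\mathbf E|f|)\le Cd\epsilon^{1/d}$, with $C$ universal [3]. Hence $\mathbf E|f|\lesssim|f|$ when $d\le2k$.

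(F3) For $\deg\Delta<k$ and $z\in\mathbb T$,
$$\Big|\frac{\Delta(z)}{A(z)}\Big|^2\le\|\Delta\|_A^2\sum_{j=1}^k\frac{1-|w_j|^2}{|z-w_j|^2}.$$
This is the Cauchy–Schwarz inequality in the orthonormal Takenaka–Malmquist basis $\frac{\sqrt{1-|w_j|^2}}{z-w_j}\prod_{i<j}\frac{1-\bar w_iz}{z-w_i}$.

## 3 Bounds for Autoregressive Models

### 3.1 Previous bounds

The residual term in [12] is governed by $Q_x-\rho_*I$. Here $Q_x$ is the covariance of one regressor, and $\rho_*$ is the infimum over $n$ of the smallest eigenvalue of the joint covariance of $n$ regressors. For $k\ge2$, consecutive regressors share coordinates, so $\rho_*=0$ and the positivity hypothesis of that bound fails.

Petreczky et al. [11] bound the generalization gap for the same steady-state loss by a quantity of order $(\ln n)^{3/2}/\sqrt n$. Their constants involve $\ell_1$ norms and mixing coefficients of the impulse response of the data generator. These are unbounded over $\mathcal A_\infty$ for every $k$.

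### 3.2 Sharp theorem

**Theorem 1.** *Let $k\ge1$, $q=\max(1,\lfloor k/2\rfloor)$ and $\delta\in(0,1/2)$. There are $c,C,n_0>0$, depending only on $k$ and $\delta$, such that for all $n\ge n_0$ and $\tau\in[2,\infty]$,*
$$\frac cn\Big(1+\frac\tau n\Big)^{1-1/q}\ \le\ \mathcal R_\delta(k,n,\tau)\ \le\ \frac Cn\Big(1+\frac\tau n\Big)^{1-1/q},$$
*with the convention $\infty^0=1$.*

We prove the upper bound here and the lower bound in Section 4.1. Throughout, $n\ge(k+1)^2$ and $a=A(0)$.

**The learning rule.** For a monic $B$ with roots $z_1,\dots,z_k$, define the complex polynomials $B^{(j)}=B/(z-z_j)$ and put
$$M(B)=\max_j\big|B^{(j)}[y]_n\big| .$$
This quantity depends only on the last $k$ observations. Fix $K>0$. Call a monic $B$ of degree $k$ *admissible* if:

1. its roots lie in the closed unit disc;
2. its forward loss $\|B\|_n^2$ and its backward loss $\|B^*\|_n^2$ are each within $K/n$ of the corresponding minimum over all monic polynomials of degree $k$;
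3. $M(B)^2\le K\tau$ (no condition if $\tau=\infty$).

The admissible set is compact. Let $\hat A$ be an admissible polynomial with the largest $|B(0)|$. Break ties lexicographically, and output $z^k$ if the set is empty. In words, $\hat A$ is the least damped model that fits the sample in both directions of time.

The proof rests on three lemmas, proved in Appendix A. The first controls the fit on the training window.

**Lemma 1.** *Simultaneously for all $\Delta$ of degree less than $k$:*

*(a) $|\langle e,X\Delta\rangle|\lesssim|X\Delta|$;*

*(b) $\Delta_{k-1}^2\lesssim(1-a^2+1/n)\,\|\Delta\|_n^2$, where $\Delta_{k-1}$ is the coefficient of $z^{k-1}$.*

The second extends the fit to a longer window.

**Lemma 2.** *Let $\mathcal V$ be a space of polynomials of degree at most $k$, of dimension $d\ge1$. Suppose that $p^*=p$ for all $p\in\mathcal V$, or that $p^*=-p$ for all $p\in\mathcal V$. Then for $N\ge n$, simultaneously for all $p\in\mathcal V$,*
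$$\|p\|_{n,N}^2\lesssim(N/n)^{2d-2}\,\|p\|_n^2 .$$

The third passes from the longer window to the generalization loss.

**Lemma 3.** *Let $\hat A$ be monic of degree $k$, with roots in the closed unit disc. Suppose that $\hat A$ is a fixed semialgebraic function of a fixed number of polynomials of degree at most two in the training sample. Then for $N\ge k$,*
$$\|\hat A-A\|_A^2\lesssim\|\hat A-A\|_{n,N}^2+\frac1N+\frac{M(\hat A)^2}{N^2}.$$
*The constants may depend on the semialgebraic function, but not on the polynomials.*

Our rule is a semialgebraic function of the sums $\sum_{t<n}y_{t+i}y_{t+j}$ for $0\le i,j\le k$, the last $k$ observations, and the constants $K$ and $\tau$. This function depends only on $k$ and on whether $\tau$ is finite, so Lemma 3 applies.

**Proof of the upper bound.**

*Step 1: the true model is admissible.* Let $P$ be the projection onto the column space of $X$. For any $\Delta$ of degree less than $k$,
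$$n\|A+\Delta\|_n^2-n\min_B\|B\|_n^2=|Pe+X\Delta|^2,$$
and $|Pe|\lesssim1$ by Lemma 1(a). The backward loss is the forward loss of the reversed sample, which has the same law. Moreover, $\mathbf E|A^{(j)}[y]_n|^2=1/(1-|w_j|^2)\le\tau$.

We may therefore fix $K=K(k,\delta)$ so that $A$ is admissible with probability at least $1-\delta/3$. We work on this event and set $\Delta=\hat A-A$. Since both $A$ and $\hat A$ satisfy condition 2,
$$\|\Delta\|_n^2\le4K/n,\qquad\|\Delta^*\|_n^2\le4K/n. \tag{1}$$

*Step 2: the constant coefficient.* Put $\alpha=\Delta(0)$. Apply Lemma 1(b) to $\Delta^*/z$ and to the process shifted by one step. Together with (1), this gives $\alpha^2\lesssim(1-a^2+1/n)/n$. We claim that
$$\alpha^2\lesssim(1-a^2)/n. \tag{2}$$
This is clear if $1-a^2\ge1/n$. Otherwise $|\alpha|\lesssim1/n$, so for $n\ge n_0$ the numbers $\hat A(0)$ and $a$ have the same sign outside an event of probability $\delta/3$. We discard that event. The choice of $\hat A$ gives $|a|\le|\hat A(0)|\le1$. Hence $|\alpha|\le1-a^2<1/n$, and (2) follows.

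*Step 3: splitting the error.* Let $\Phi=(A^*-aA)/(1-a^2)$. Then $\deg\Phi<k$ and $\Phi(0)=1$. Since $\|A^*\|_A=\|A\|_A=1$ and $\int A^*/A\,d\sigma=a$, we have
$$\|\Phi\|_A^2=\|\Phi^*\|_A^2=1/(1-a^2).$$
By (2) and Markov's inequality, each of $\|\alpha\Phi\|_n^2$, $\|\alpha\Phi^*\|_n^2$ and $\|\alpha\Phi\|_{n,N}^2$ is $\lesssim1/n$.

Write $\Delta=\alpha\Phi+\Delta_++\Delta_-$, where $\Delta_\pm$ belongs to
$$\mathcal V_\pm=\{p\in\operatorname{span}(z,\dots,z^{k-1}):p^*=\pm p\}.$$
Both spaces have dimension at most $\lceil(k-1)/2\rceil\le q$. Since $\Delta^*=\alpha\Phi^*+\Delta_+-\Delta_-$, the two inequalities in (1) give $\|\Delta_\pm\|_n^2\lesssim1/n$. By Lemma 2, for every $N\ge n$,
$$\|\Delta\|_{n,N}^2\lesssim\frac1n\Big(\frac Nn\Big)^{2q-2}.$$

*Step 4: choosing the window.* If $\tau<\infty$, Lemma 3 and condition 3 yield
$$\|\Delta\|_A^2\lesssim\frac1n\Big(\frac Nn\Big)^{2q-2}+\frac\tau{N^2}.$$
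The choice $N=\lceil n(1+\tau/n)^{1/(2q)}\rceil$ gives the stated rate.

If $\tau=\infty$, only $q=1$ needs a proof. Condition 1 gives $M(\hat A)^2\lesssim\mathbf Ey_0^2$. Taking any $N\ge n$ with $N^2\ge n\mathbf Ey_0^2$, we obtain $\|\Delta\|_A^2\lesssim1/n$. The rule does not use $N$, so this choice may depend on $A$. ∎

### 3.3 Comparison

Theorem 1 separates two regimes.

- **If $k\le3$,** one rule, which needs no bound on $\tau$, has excess loss $O(1/n)$ over all stable models. This is the rate for independent data.
- **If $k\ge4$,** then $\mathcal R_\delta(k,n,\infty)=\infty$ for every $n\ge n_0$. The sample size needed for excess loss $\varepsilon\le1$ is of order
$$\frac1\varepsilon+\Big(\frac{\tau^{q-1}}{\varepsilon^q}\Big)^{1/(2q-1)}.$$
For fixed $\varepsilon$, this is $\tau^{1/3}$ at orders 4 and 5, $\tau^{2/5}$ at orders 6 and 7, and $\tau^{3/7}$ at orders 8 and 9.

Thus a dependence term is unavoidable exactly when $k\ge4$, and a vanishing fraction of one relaxation time is enough to overcome it.

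## 4 Lower Bounds

### 4.1 Arbitrary learning rules

The hard models are sums of $q$ slow, weakly damped oscillations. The sample reveals only $q-1$ linear combinations of the $q$ frequency parameters. The hidden direction depends on the sample, so we use a change of variables in place of two fixed hypotheses.

**Proof of the lower bound in Theorem 1.** Compare $z^k$ with $z^k-\eta n^{-1/2}z^{k-1}$ for small $\eta$. Both models belong to $\mathcal A_2$, their norms are comparable, and the Kullback–Leibler divergence between their sample laws is $O(\eta^2)$. Le Cam's two-point argument gives $\mathcal R_\delta\ge c/n$.

It remains to treat $q\ge2$ and $T=\tau/n\ge T_0(k)$, with $T_0$ large. We may assume $\tau<\infty$, since $\mathcal R_\delta$ is nondecreasing in $\tau$.

*Step 1: a linear family.* Put $r=1-1/\tau$ and $\epsilon=n^{-1}T^{-1/(2q)}$. Then $\epsilon n$ is small, $\epsilon\tau$ is large, and
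$$\epsilon^2\tau=T^{1-1/q}/n,\qquad\tau\epsilon^{2q}n^{2q-1}=1. \tag{3}$$
For $s\in\mathbb R^q$, define
$$A_s=(z-r)^k+\Delta_s,\qquad\Delta_s=\sum_{j=1}^qs_j\epsilon^{2j}(rz)^j(z-r)^{k-2j}.$$
If $u^q+\sum_js_ju^{q-j}=\prod_j(u+\lambda_j)$, then
$$A_s=(z-r)^{k-2q}\prod_{j=1}^q\big((z-r)^2+\lambda_j\epsilon^2rz\big).$$
Restrict $s$ to a small ball $\mathcal B'$, depending only on $k$, around the point where $\lambda_j=j^2$. The roots of $A_s$ are then $r\exp(\pm2\mathrm i\arcsin(\epsilon\sqrt{\lambda_j}/2))$, together with $r$ if $k$ is odd. In particular, $A_s\in\mathcal A_\tau$. The rescaled roots $\zeta_i=(w_i-r)/\epsilon$ are bounded, separated and Lipschitz in $s$, with constants depending only on $k$.

Write any polynomial of degree less than $k$ as $\Delta(z)=\epsilon^k\beta((z-r)/\epsilon)$. Partial fractions give
$$\frac\Delta{A_s}=\sum_i\frac{b_i}{z-w_i},\qquad b_i=\frac{\epsilon\,\beta(\zeta_i)}{\prod_{j\ne i}(\zeta_i-\zeta_j)},\qquad\|\Delta\|_{A_s}^2=\sum_{i,j}\frac{b_i\bar b_j}{1-w_i\bar w_j}.$$
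The matrix with entries $(1-r^2)/(1-w_i\bar w_j)$ has unit diagonal. Its other entries, and their derivatives in $s$, are $O(1/(\epsilon\tau))$. Let $|\beta|$ be the Euclidean norm of the coefficients of $\beta$. For $s,s'\in\mathcal B'$, it follows that
$$\|\Delta\|_{A_s}^2\asymp\epsilon^2\tau|\beta|^2,\qquad\big|\|\Delta\|_{A_{s'}}^2-\|\Delta\|_{A_s}^2\big|\le C|s-s'|\,\|\Delta\|_{A_s}^2. \tag{4}$$
For $\Delta=\Delta_v$, we have $\beta(\zeta)=\sum_jv_jr^j(r+\epsilon\zeta)^j\zeta^{k-2j}$. Hence $|\beta|\asymp|v|$ and $|b_i|\le C\epsilon|v|$.

*Step 2: a hidden direction.* Let $v(y)$ be a measurable choice of a unit vector minimizing $|X\Delta_v|$. It does not depend on $s$. We claim that under every $A_s$,
$$|X\Delta_{v(y)}|\lesssim1. \tag{5}$$
We have $\Delta_v[y]_t=\sum_ib_i\xi_{i,t}$, where $\xi_{i,t}=A_s^{(i)}[y]_t$ satisfies $\xi_{i,t+1}=w_i\xi_{i,t}+e_t$. Thus $\xi_{i,t}=w_i^t\xi_{i,0}+\chi_{i,t}$, with $\mathbf E|\xi_{i,0}|^2\le\tau$ and $\mathbf E|\chi_{i,t}|^2\le t$. Since $|w_i-1|\le C\epsilon$, for $t<n$ we have
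$$w_i^t=\sum_{j\le q-2}\binom tj(w_i-1)^j+O\big((\epsilon n)^{q-1}\big).$$
Consider the $q-1$ equations $\sum_ib_i\xi_{i,0}(w_i-1)^j=0$, for $0\le j\le q-2$. They are linear in $v$ and real by conjugate symmetry, so some unit vector solves them. Consequently,
$$|X\Delta_{v(y)}|^2\le C\epsilon^2\Big(n(\epsilon n)^{2q-2}\sum_i|\xi_{i,0}|^2+\sum_i\sum_{t<n}|\chi_{i,t}|^2\Big).$$
By (3), the right-hand side has bounded expectation. This proves (5).

*Step 3: the likelihood.* Let $\mathcal B$ be the ball concentric with $\mathcal B'$ of half its radius. Let $p_s$ be the density of the sample, and take $s\in\mathcal B$ and a small $\eta>0$. We bound $\ln p_{s+\eta v(y)}(y)-\ln p_s(y)$ under $A_s$.

The covariance of the first $k$ observations is the matrix of the form $\|\cdot\|_{A_s}^2$. By (4), these observations contribute a term that is $\lesssim\eta$. The remaining observations contribute
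$$-\eta\langle e,X\Delta_{v(y)}\rangle-\tfrac12\eta^2|X\Delta_{v(y)}|^2,$$
which is $\lesssim\eta$ by (5) and Lemma 1(a). Hence, given $\gamma>0$, we can choose $\eta=\eta(k,\gamma)\le\gamma$ such that
$$p_{s+\eta v(y)}(y)\ge(1-\gamma)p_s(y) \tag{6}$$
with probability at least $1-\gamma$ under each $A_s$, $s\in\mathcal B$.

*Step 4: the change of variables.* Draw $s$ uniformly from $\mathcal B$ and $y$ from $p_s$. For a deterministic rule $\hat A$, let
$$E=\big\{(s,y):s\in\mathcal B,\ \|\hat A(y)-A_s\|_{A_s}^2\le c_1\eta^2\epsilon^2\tau\big\}.$$
The bijection $H(s,y)=(s+\eta v(y),y)$ preserves Lebesgue measure. By (4) and the triangle inequality, $E$ and $H(E)$ are disjoint if $c_1=c_1(k)$ is small. The probability that $s+\eta v(y)\notin\mathcal B$ is at most $C\eta$. Therefore (6) gives
$$1\ge\mathbf P(E)+\mathbf P(H(E))\ge\mathbf P(E)+(1-\gamma)\big(\mathbf P(E)-\gamma-C\eta\big).$$
So $\mathbf P(E)\le\frac12+C\gamma$, which is less than $1-\delta$ for small $\gamma$. The same holds for randomized rules, by conditioning on their randomness. For some $s$, the excess loss thus exceeds $c_1\eta^2\epsilon^2\tau$ with probability greater than $\delta$. Now apply (3). ∎

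**Remark (ARX models).** The lower bound also holds for the ARX class of [12]. Take zero input coefficients and a white input independent of the noise. The input then acts as a random seed, and any weight placed on it only increases the loss.

### 4.2 Least squares

Minimizing the empirical loss is suboptimal at every order $k\ge2$, including the two orders at which dependence is free.

**Theorem 2.** *Let $k\ge2$ and $\delta\in(0,1)$. There are $c,T_0>0$, depending only on $k$ and $\delta$, with the following property. If $n\ge(k+1)^2$, $T_0n\le\tau<\infty$ and $A=(z-1+1/\tau)^k$, then the minimizer of the empirical loss has excess loss at least $c\tau/n^2$ with probability at least $1-\delta$.*

**Proof.** Put $r=1-1/\tau$, $\xi=(z-r)^{k-1}[y]$ and $\zeta=(z-r)^{k-2}[y]$. Restricted to $0\le t<n$, both sequences lie in the column space of $X$. They satisfy
$$\xi_{t+1}=r\xi_t+e_t,\qquad\zeta_{t+1}=r\zeta_t+\xi_t,\qquad\mathbf E\xi_t^2\le\tau,\qquad\mathbf E\zeta_t^2\asymp\tau^3.$$
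Let $W_t=\sum_{s<t}e_s$, with $s\ge0$. The variables $R_t=\xi_t-\xi_0-W_t$ and $R'_t=\zeta_t-\zeta_0$ are independent of $(e_s)_{s\ge t}$. For $t<n$, they satisfy $\mathbf ER_t^2\le n^2/\tau$ and $\mathbf E(R'_t)^2\le Cn^2\tau$.

Write bars for sample means and $J$ for the centering projection. For large $T_0$, the Gaussian variable $\bar\zeta$ has variance of order $\tau^3$. Hence $\kappa=\bar\xi/\bar\zeta$ satisfies $|\kappa|\lesssim1/\tau$. The vector $u=\xi-\kappa\zeta$ has mean zero and equals $J(W+R-\kappa R')$. Second-moment bounds, using orthogonality of martingale differences, give
$$|u|\lesssim n,\qquad|\langle e,u-JW\rangle|\lesssim n\sqrt{n/\tau}.$$
The quadratic form $\langle e,JW\rangle$, familiar from the Dickey–Fuller test, has mean $-(n-1)/2$. By (F2), for large $T_0$ we have $|\langle e,u\rangle|\ge cn$ with probability at least $1-\delta/2$.

Let $A+\hat\Delta$ be the least squares solution. The normal equations give $\langle e+X\hat\Delta,u\rangle=0$. On the preceding event, it follows that $1\lesssim|JX\hat\Delta|$.

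For a fixed $\Delta$ and $x=\Delta[y]$, (F3) gives $\mathbf E(x_t-x_0)^2\le2k(1-r^t)\|\Delta\|_A^2$. Hence
$$\mathbf E|JX\Delta|^2\le\sum_{t<n}\mathbf E(x_t-x_0)^2\le kn^2\tau^{-1}\|\Delta\|_A^2.$$
By (F1), $|JX\hat\Delta|^2\lesssim n^2\tau^{-1}\|\hat\Delta\|_A^2$, and the theorem follows. ∎

### 4.3 Related works

Eringis et al. [4, 5] developed PAC-Bayesian bounds for linear state-space models, and [11] is the latest result that we know in that line. Those bounds cover inputs, partial observations and arbitrary posteriors. Ours concerns a narrower class and determines the best achievable loss.

Nagaraj et al. [10], Ziemann and Tu [17] and Ziemann et al. [18] obtain the rate of independent data after a burn-in that depends on mixing. For autoregressions, Theorem 1 describes what happens before that burn-in. The mixing-free bounds of Simchowitz et al. [13] and the autoregressive bounds of González and Rojas [8] concern the parameter error of least squares. A small parameter error does not control $\|\cdot\|_A$ uniformly, as Theorem 2 illustrates.

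Several ingredients come from earlier work. Forward–backward fitting is classical in spectral estimation [16], and McDonald et al. [9] used stationarity to control the complexity of autoregressive predictors. Lemma 1 follows the small-ball and martingale strategy of [13]. The deterministic step of Lemma 2 is a simple case of Turán's inequality [15]. Lemma 3 is an infinitesimal form of algorithmic stability [2]. It relies on Lemma 4 below, whose polynomial case and averaging argument are due to Kane [19]. Parusiński bounded logarithmic derivatives of semialgebraic functions; see [6, Section 3.6].

## 5 Conclusion

We have determined the minimax cost of slow mixing for Gaussian autoregressions of every fixed order. The cost vanishes up to order three and is a fractional power of $\tau/n$ thereafter.

The result concerns linear predictors with $k$ lags and the stationary loss. It does not restrict predictors with longer memory, or forecasts of the next point of the training trajectory. Our constants are not explicit in $k$ and $\delta$, and we do not claim that the rule is computationally efficient in $k$. The rule uses the noise variance and, for $k\ge4$, a bound on $\tau$. A matching upper bound with exogenous inputs remains open.

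## A Mathematical details

For $\deg\Delta<k$, let $\nu_\Delta=|\Delta/A|^2\sigma$ be the spectral measure of $\Delta[y]$. Its total mass is $\|\Delta\|_A^2$. Primes denote independent copies.

### A.1 Two auxiliary lemmas

**Lemma 4.** *Let $\phi:\mathbb R^d\to\mathbb R$ be semialgebraic. There is a constant $C(\phi)$ with the following property. Let $y$ be any centered Gaussian vector, let $D$ be any polynomial map of degree at most two into $\mathbb R^d$, and put $g(\theta)=\phi(D(y\cos\theta+y'\sin\theta))$. Then $g$ is almost surely differentiable at $0$, and for all $\Lambda>0$,*
$$\mathbf P\big(|\dot g(0)|>\Lambda|g(0)|\big)\le C(\phi)/\Lambda .$$

**Proof.** Rotating $(y,y')$ preserves its law. It therefore suffices to prove two statements for every fixed $(y,y')$: that $g$ is differentiable at all but finitely many $\theta\in[0,\pi/2]$, and that $|\dot g|>\Lambda|g|$ on a subset of measure at most $C/\Lambda$.

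Substitute $u=\tan(\theta/2)$, so that $du/d\theta\in[1/2,1]$. Each coordinate of $D$ becomes a quartic polynomial in $u$ divided by $(1+u^2)^2$. Thus $g=\psi_b(u)$ for a fixed semialgebraic family $(\psi_b)_{b\in\mathbb R^{5d}}$.

By cell decomposition [1], the interval $[0,1]$ splits into a bounded number of points and open intervals with the following property. On each interval, $\psi_b$ is $C^1$, and each of $\psi_b$, $\dot\psi_b$ and $|\dot\psi_b|-\Lambda|\psi_b|$ has constant sign. The number of pieces is bounded uniformly in $b$ and $\Lambda$. It remains to bound the length of an interval on which $|\dot\psi_b|>\Lambda|\psi_b|$.

Let $\Sigma$ be the set of pairs
$$\big(\Lambda|u_2-u_1|,\ \psi_b(u_2)/\psi_b(u_1)\big),$$
taken over all $b$, $\Lambda>0$ and $u_1\ne u_2$ such that $\psi_b$ is differentiable and nonzero on the segment between $u_1$ and $u_2$, with $\operatorname{sgn}(u_2-u_1)\,\dot\psi_b/\psi_b\ge\Lambda$ there. By the Tarski–Seidenberg theorem, $\Sigma$ is semialgebraic. Every $(s,\rho)\in\Sigma$ satisfies $\rho\ge e^s$.

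If $s$ were unbounded on $\Sigma$, then $s\mapsto\inf\{\rho:(s,\rho)\in\Sigma\}$ would be a semialgebraic function on a half-line with exponential growth. Such functions grow at most polynomially [1]. So $s$ is bounded on $\Sigma$, and each interval in question has length at most $C/\Lambda$. ∎

**Lemma 5.** *Let $X$ be the design matrix on any window of $N\ge k$ consecutive times. Let $\Pi$ be the projection onto the orthogonal complement of its columns. Then, simultaneously for all $\Delta$,*
$$\mathbf E\big[|\Pi X'\Delta|^2\,\big|\,X\big]\lesssim|X\Delta|^2 .$$

**Proof.** The sample has a density, so $X$ has rank $k$ almost surely. Let $\Omega$ be the exterior product of its columns, and let $\dot\Omega$ be the derivative of $\Omega$ in the direction $X'$.

The coordinates of $\Omega$ are Gaussian polynomials of degree $k$, so the Hermite expansion gives $\mathbf E|\dot\Omega|^2\le k\,\mathbf E|\Omega|^2$. By Markov's inequality and (F2), $\mathbf E[|\dot\Omega|^2\mid X]\lesssim|\Omega|^2$.

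Multiply $X$ and $X'$ on the right by $(X^\top X)^{-1/2}$. This scales $\Omega$ and $\dot\Omega$ by the same factor and makes the columns of $X$ orthonormal. Expanding $\dot\Omega$ into orthogonal terms then gives
$$\frac{|\dot\Omega|^2}{|\Omega|^2}\ge\big|\Pi X'(X^\top X)^{-1/2}\big|_F^2\ge\frac{|\Pi X'\Delta|^2}{|X\Delta|^2}.$$
Take conditional expectations. ∎

### A.2 Proof of Lemma 1

Expand $\Delta/A=\sum_{j\ge1}h_jz^{-j}$, so that $x_t=\Delta[y]_t=\sum_{j\ge1}h_je_{t-j}$ and $h_1=\Delta_{k-1}$. Put $m=\lfloor n/(k+1)\rfloor$ and $\Gamma(\Delta)=\sum_{j\le m}h_j^2$. We first show that, simultaneously for all $\Delta$,
$$m\,\Gamma(\Delta)\lesssim|X\Delta|^2. \tag{7}$$

Let $u\in\mathbb R^{k+1}$ be a unit vector, viewed as a polynomial. Reflecting its roots into the closed disc gives a polynomial $\tilde u$ with the same modulus on $\mathbb T$. The leading coefficient $\beta$ of $\tilde u$ satisfies $1\le\max_{\mathbb T}|\tilde u|\le2^k|\beta|$. By stationarity,
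$$\operatorname{Var}\Big(\sum_ju_jx_{t+jm}\Big)=\operatorname{Var}\Big(\sum_j\tilde u_jx_{t+jm}\Big)\ge\beta^2\Gamma(\Delta)\ge4^{-k}\Gamma(\Delta).$$
For the first inequality, condition on all but the last $m$ innovations entering the latest term.

For each $t<m$, the progression $t,t+m,\dots,t+km$ supports a unit vector orthogonal to the $k$ columns of $X$. These $m$ vectors are orthonormal, so $\mathbf E[|\Pi X'\Delta|^2\mid X]\ge m4^{-k}\Gamma(\Delta)$. Lemma 5 now gives (7).

*Part (a).* Split the training window into at most $2(k+1)$ intervals of length at most $m$. On an interval $I$ starting at $s$, write
$$(X\Delta)_I=U\Delta+Z\Delta,\qquad(Z\Delta)_t=\sum_{j=1}^{t-s}h_je_{t-j}.$$
Then $\mathbf E\langle e_I,Z\Delta\rangle^2=\mathbf E|Z\Delta|^2\le m\Gamma(\Delta)$. By (F1) and (7), both $|\langle e_I,Z\Delta\rangle|$ and $|Z\Delta|$ are $\lesssim|X\Delta|$. Hence also $|U\Delta|\lesssim|X\Delta|$.

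The matrix $U$ is independent of $e_I$ and has rank at most $k$. Therefore $|\langle e_I,U\Delta\rangle|\lesssim|U\Delta|$ simultaneously for all $\Delta$. Summing over the intervals proves (a).

*Part (b).* By (7), it suffices to show that $h_1^2\le C(1-a^2+1/n)\Gamma(\Delta)$. This is immediate if $a^2\le1/2$. Otherwise, let
$$D=\big\lfloor\min\{(m-1)/k,\ 1/(1-a^2)\}\big\rfloor\ge1.$$
The sequence $(h_j)_{j\ge1}$ is annihilated by $A$, and hence by $\prod_i(z^d-w_i^d)$ for every $d\ge1$. Thus
$$|a|^d|h_1|\le2^k\max_{1\le j\le k}|h_{1+jd}|.$$
For $d\le D$, we have $|a|^{2d}\ge1/4$ and $1+kd\le m$. Squaring and summing over $d\le D$ gives $Dh_1^2\le4^{k+1}k\,\Gamma(\Delta)$. Since $1/D\le C(1-a^2+1/n)$, this proves (b). ∎

### A.3 Proof of Lemma 2

Let $p^1,\dots,p^d$ be a basis of $\mathcal V$, and put $V_t=(p^i[y]_t)_{i\le d}$ and $\mu=|A|^{-2}\sigma$. On $\mathbb T$, the product $p^i\overline{p^j}=\pm z^{-k}p^ip^j$ is symmetric in $i$ and $j$. Hence every matrix $\mathbf EV_tV_s^\top$ is symmetric.

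Expand $\mathbf E\det(V_{t_1},\dots,V_{t_d})^2$ by Wick's formula. Any pairing that joins two columns of the same determinant contributes zero, because exchanging their row indices preserves the covariances and reverses the sign. Summing the remaining pairings and symmetrizing gives
$$\mathbf E\det(V_{t_1},\dots,V_{t_d})^2=\int_{\mathbb T^d}|\det(v_{t_1},\dots,v_{t_d})|^2\,d\varrho. \tag{8}$$
Here $v_t=(z_1^t,\dots,z_d^t)^\top$, and the measure $\varrho=\frac1{d!}|\det(p^i(z_j))|^2\mu^{\otimes d}$ does not depend on the times $t_1,\dots,t_d$.

Next, any sum $g(j)$ of $d$ exponentials with bases on $\mathbb T$ satisfies
$$|g(j)|\le C_d(1+j)^{d-1}\max_{0\le i<d}|g(i)|,\qquad j\ge0.$$
This follows by induction on $d$: if $\omega$ is one of the bases, then $g(j+1)-\omega g(j)$ has $d-1$ terms. Apply this inequality along each residue class modulo $\lfloor n/d\rfloor$. For every such sum $f$, we obtain
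$$\sum_{s<2N}|f(s)|^2\le C(N/n)^{2d-1}\sum_{t<n}|f(t)|^2.$$
Put $G_z=\sum_{t<n}v_tv_t^{\mathsf H}$, where $\mathsf H$ denotes the conjugate transpose. For distinct $z_1,\dots,z_d$, it follows that
$$\sum_{s=n}^{n+N-1}v_s^{\mathsf H}\operatorname{adj}(G_z)v_s\le C(N/n)^{2d-1}\det G_z. \tag{9}$$

Let $G=\sum_{t<n}V_tV_t^\top$. By the Cauchy–Binet formula,
$$\det G=\sum_{t_1<\dots<t_d<n}\det(V_{t_1},\dots,V_{t_d})^2,$$
$$V_s^\top\operatorname{adj}(G)V_s=\sum_{t_1<\dots<t_{d-1}<n}\det(V_{t_1},\dots,V_{t_{d-1}},V_s)^2.$$
The same identities, with squared moduli, hold for $G_z$. Integrating (9) against $\varrho$ and using (8) gives
$$\mathbf E\sum_{s=n}^{n+N-1}V_s^\top\operatorname{adj}(G)V_s\le C(N/n)^{2d-1}\,\mathbf E\det G .$$
By (8), $\mathbf E\det G>0$. Markov's inequality and (F2) then yield $\sum_sV_s^\top G^{-1}V_s\lesssim(N/n)^{2d-1}$. This trace bounds $N\|p\|_{n,N}^2/(n\|p\|_n^2)$ for every nonzero $p\in\mathcal V$. ∎

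### A.4 Proof of Lemma 3

Put $\Delta=\hat A-A$, $\nu=\nu_\Delta$, $L=\|\Delta\|_A^2$ and
$$\mathcal E=\|\Delta\|_{n,N}+N^{-1/2}+M(\hat A)/N .$$
We must show that $L\lesssim\mathcal E^2$.

*Step 1: the mass of a short arc.* Fix a deterministic $\omega\in\mathbb T$, and define the bilinear expression
$$f(p,y)=\frac1N\sum_{t=0}^{N-1}\omega^{-t}p[y]_{n+t},\qquad F=f(\hat A,y).$$
Since $\hat A[y]=e+\Delta[y]$, we have $|F|\lesssim\mathcal E$.

Order the roots $z_j$ of $\hat A$ lexicographically. The real and imaginary parts of $z_j-\omega$ and of $F$ are fixed semialgebraic functions of polynomials of degree at most two in $(y_0,\dots,y_{n+N+k-1})$. Indeed, it suffices to add $\omega$ and the linear statistics $f(z^i,y)$, $0\le i\le k$, to the inputs of the rule.

Let dots denote derivatives at $\theta=0$ along $y\cos\theta+y'\sin\theta$. Lemma 4 gives
$$|\dot z_j|\lesssim|z_j-\omega|,\qquad|\dot F|\lesssim|F|, \tag{10}$$
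uniformly in $\omega$. By the product rule,
$$f(\hat A,y')=\dot F+\sum_j\dot z_j\,f(\hat A^{(j)},y). \tag{11}$$

Fix $j$ and put $x_t=\hat A^{(j)}[y]_t$. We have $(z_j-\omega)\hat A^{(j)}=(z-\omega)\hat A^{(j)}-\hat A$, and the first term on the right telescopes under $f$. Hence
$$(z_j-\omega)f(\hat A^{(j)},y)=\frac\omega N\big(\omega^{-N}x_{n+N}-x_n\big)-F. \tag{12}$$
Moreover, $x_{t+1}=z_jx_t+e_t+\Delta[y]_t$ with $|z_j|\le1$, so
$$|x_{n+N}|\le|x_n|+\Big|\sum_{t=0}^{N-1}z_j^{N-1-t}e_{n+t}\Big|+N\|\Delta\|_{n,N}.$$
The innovations in this sum are independent of the training sample, and hence of $z_j$. The sum is therefore $\lesssim\sqrt N$. Since $|x_n|\le M(\hat A)$, the right-hand side of (12) is $\lesssim\mathcal E$.

By (10) and (11), $|f(\hat A,y')|\lesssim\mathcal E$. Also $|f(A,y')|\lesssim N^{-1/2}$, so $|f(\Delta,y')|\lesssim\mathcal E$.

Given $y$, the variable $f(\Delta,y')$ is a centered complex Gaussian with second moment
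$$S^2=\int\Big|\frac1N\sum_{t<N}(z/\omega)^t\Big|^2d\nu(z).$$
Its modulus is at least $S/3$ with conditional probability at least $1/2$. Hence $S\lesssim\mathcal E$. The integrand is at least $1/4$ when $|z-\omega|\le1/N$, so
$$\nu\{z:|z-\omega|\le1/N\}\lesssim\mathcal E^2. \tag{13}$$

*Step 2: the total mass.* Let $\mathcal U$ be the set of $z\in\mathbb T$ within distance $4k^2/N$ of a root of $A$. It is covered by $O(k^3)$ deterministic arcs of the type in (13), so $\nu(\mathcal U)\lesssim\mathcal E^2$.

For $z\in\mathbb T$, we have $1-|w_j|^2\le2|z-w_j|$. By (F3), the density of $\nu$ with respect to $\sigma$ is therefore at most $LN/(2k)$ outside $\mathcal U$.

Apply Lemma 5 to the window $[n,n+N)$. With $v(z)=(z^t)_{0\le t<N}$, it gives
$$NL-\int|(I-\Pi)v|^2d\nu=\int|\Pi v|^2d\nu\lesssim N\|\Delta\|_{n,N}^2 .$$
The function $|(I-\Pi)v|^2$ is at most $N$, and its integral against $\sigma$ is $\operatorname{tr}(I-\Pi)=k$. Consequently,
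$$\int|(I-\Pi)v|^2d\nu\le N\nu(\mathcal U)+NL/2 .$$
Combining the last two displays gives $L\lesssim\nu(\mathcal U)+\|\Delta\|_{n,N}^2\lesssim\mathcal E^2$. ∎
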